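\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\D}{\Diamond}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Un}{\mathsf{D}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\fresh}{\mathsf{new}}
\newcommand{\sskip}{\mathsf{skip}}
\newcommand{\old}{\mathit{old}}
\newcommand{\main}{\mathit{main}}
\newcommand{\last}{\mathit{last}}
\newcommand{\base}{\mathit{base}}
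\newcommand{\own}{\mathit{own}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\mrk}{\mathit{mark}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Rep}{\mathcal{R}}

\title{Ontic and epistemic change with a fixed repertoire of events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Ditmarsch and Kooi showed that, under a seriality condition, any finite information state can be turned into any other by an event combining ontic and epistemic change. Their event is built from the two states. We show that the events can be chosen in advance, given only finite non-empty sets of agents and atoms. States are compared up to bisimilarity. There are four results. (i) With one spare atom, a fixed finite set of events achieves, in polynomially many steps, every transformation of one finite state into another that any event achieves. Seriality is not needed. (ii) Under the seriality condition, two fixed events suffice, without a spare atom. They turn a state of size $m$ into a state of size $n$ in $O(m+n^2)$ steps. The number two and the quadratic term are optimal. (iii) With one spare atom, initially false and ignored in the outcome, repeating a single fixed event leads from any serial state through all finite serial states. (iv) For two or more agents, a fixed finite set of $S5$ events, without a spare atom, turns any $S5$ state into any $S5$ state of size $n$ in $O(n\log n)$ steps. This bound is optimal too.
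\end{abstract}

\section{Introduction}

An event can change what agents believe, and it can change the facts that their beliefs are about. Update models with postconditions describe both kinds of change, epistemic and ontic, in one structure \cite{bms,lcc}. Van Ditmarsch and Kooi \cite{dk} showed how much such events can do: under a seriality condition, for any two finite information states there is an event that leads from the first to the second. That event contains a complete copy of the second state, and its preconditions describe the first. Each new task therefore calls for a new event. In a protocol or a planning domain the available events are given beforehand, and only their order can be chosen. Is anything lost in that way? Here is a case in which nothing is.

\begin{example}
Anne and Bill are reasoning about a lamp, and $p$ says that it is on. Consider the chain of states $0,\dots,n$ in which neighbours are indistinguishable alternately for Anne and for Bill, and $p$ is false only at $n$. No two of these states are bisimilar. An update that produces the chain from the one-state chain must therefore have at least $n+1$ events.

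Now let Bill make sure that the lamp is on, while Anne considers it possible that it was off and stayed off. This update has two events, which only Bill can tell apart: one has precondition $\top$ and makes $p$ true, and the other has precondition $\neg p$ and changes nothing. Alternate it with the update in which Anne and Bill exchange roles. Each step lengthens the chain by one state. So two small updates produce all the chains.
\end{example}

Later work has determined which states an arbitrary epistemic event can produce \cite{df,rml}, and has constructed events that depend on a goal formula but not on the initial state \cite{hales,aus}. It is also known that fixed events can simulate Turing machines \cite{ba,kr1}. In those simulations the states have a special shape, chosen to represent a tape. We ask for events that depend on neither the initial state nor the goal, and that produce arbitrary states. We find that, over a fixed finite set of atoms, finitely many events are enough.

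\bigskip

Section~\ref{logic} recalls the logic. Section~\ref{results} contains the results: $(i)$ with one spare atom, a fixed finite repertoire connects two finite states whenever any update does, in polynomially many steps (Theorem~\ref{general}); $(ii)$ under the seriality condition of \cite{dk}, two updates suffice, with no spare atom and with a number of steps that is quadratic in the target and linear in the initial state (Theorem~\ref{two}); $(iii)$ if a spare atom may be ignored in the outcome, one update produces all finite serial states from any serial state (Theorem~\ref{one}); and $(iv)$ for two or more agents, finitely many $S5$ updates produce all finite $S5$ states from any $S5$ state (Theorem~\ref{sfive}). Section~\ref{other} compares these results with the literature.

\section{The logic of ontic and epistemic change}\label{logic}

We follow \cite{dk}, except that we keep track of the atoms in use.

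\subsection{Language}

A \emph{vocabulary} is a finite set of atoms. Throughout, $A$ is a finite non-empty set of agents and $P$ is a non-empty vocabulary. Finitely many updates can change only finitely many atoms, so fixing $P$ is unavoidable. Constants in $O$-notation depend only on $A$ and $P$.

\begin{definition}[Basic formulas]
The \emph{basic formulas} over a vocabulary $X$ are given by $\phi ::= \top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid[a]\phi$, where $p\in X$ and $a\in A$.
\end{definition}

We write $\D_a\phi$ for $\neg[a]\neg\phi$, $\D_B\phi$ for $\bigvee_{a\in B}\D_a\phi$, $\D$ for $\D_A$, and $\D^j$ for $j$ iterations of $\D$. The full language of \cite{dk} also has common knowledge operators and update operators $[\U,e]$. All updates that we construct need basic formulas only.

\subsection{Structures}

\begin{definition}[Epistemic model]
A \emph{model} $M=(S,R,V)$ over $X$ has a non-empty set $S$ of states, a relation $R(a)$, written $\to_a$, for each agent, and a valuation $V(t)\subseteq X$ for each state. An \emph{epistemic state} is a model with a point, $x=(M,s)$. Its \emph{size} is $|S|$.
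\end{definition}

The \emph{height} of a state is the supremum of the lengths of the paths from it, along arrows of any agents. A \emph{dead end} is a state of height $0$. An epistemic state is \emph{live} if no dead end is reachable from its point, and \emph{serial} if every reachable state has a successor for every agent. A structure is $S5$ if all its relations are equivalence relations. A \emph{spare atom} is an atom $q\notin P$. We regard a model over $P$ as one over $P\cup\{q\}$ by making $q$ false everywhere.

\begin{definition}[Simulation and bisimulation]
A relation $Z\subseteq S'\times S$ is a \emph{simulation} if, whenever $(i,t)\in Z$ and $i\to_a j$, there is a $u$ with $t\to_a u$ and $(j,u)\in Z$. We then say that $t$ \emph{simulates} $i$. Valuations play no part in this. If the converse of $Z$ is also a simulation and related states have the same valuation, then $Z$ is a \emph{bisimulation}. We write $x\simeq x'$ if a bisimulation links the points, and we speak of \emph{$P$-bisimilarity} if only the atoms in $P$ are compared.
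\end{definition}

\begin{definition}[Update model]
An \emph{update model} $\U$ from $X$ to $Y$ has a finite non-empty set of events and a relation $\to_a$ on it for each agent. Each event $e$ has a precondition $\pre(e)$ and, for each $p\in Y$, a postcondition $\post(e)(p)$. These are formulas over $X$. If $X=Y$ we say that $\U$ is \emph{over} $X$. An \emph{update} is an update model with one event as its point. A \emph{repertoire} is a finite set of updates.
\end{definition}

We write postconditions as $p:=\phi$. An atom of $Y$ that is not mentioned keeps its value if it is in $X$, and is false otherwise. Atoms in $X\setminus Y$ are \emph{forgotten}. An arrow without a label is an arrow for all agents, unless we say otherwise. Public announcements and public assignments are the usual updates with one reflexive event, and $\sskip$ is the announcement of $\top$.

\subsection{Semantics}

Basic formulas have their usual Kripke semantics.

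\begin{definition}[Execution]
The states of $M\otimes\U$ are the pairs $(t,e)$ with $M,t\models\pre(e)$. We have $(t,e)\to_a(u,f)$ iff $t\to_a u$ and $e\to_a f$. An atom $p\in Y$ is true at $(t,e)$ iff $M,t\models\post(e)(p)$. If $x=(M,s)$ satisfies $\pre(e)$, then $\uu=(\U,e)$ is \emph{executable} in $x$, with result $x\cdot\uu=(M\otimes\U,(s,e))$. The formula $\langle\uu\rangle\phi$, dual to $[\uu]\phi$, says that $\uu$ is executable and that its result satisfies $\phi$. A word $\uu_1\cdots\uu_\ell$ \emph{transforms} $x$ into $x'$ if its updates are executable in turn and the final result is bisimilar to $x'$.
\end{definition}

We use three standard facts \cite{lcc,dk}. First, truth and execution respect bisimilarity. Second, two successive updates have the same effect as their composition $(\U,e);(\U',e')$. Its events are pairs, related componentwise, and $(f,f')$ has precondition $\langle\U,f\rangle\pre(f')$ and postconditions $[\U,f]\post(f')(p)$. Third, if $\U$ goes from $X$ to $Y$ and has basic formulas, then the reduction axioms turn $[\U,f]\phi$, for basic $\phi$ over $Y$, into a basic formula over $X$. So composition never takes us beyond basic formulas.

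Two kinds of update will occur repeatedly.

\paragraph{Installing a model.} Let $G$ be a finite pointed model. Use its states as events, with its arrows and its point. Give all events the precondition $\phi$, and constant postconditions that reproduce the valuation of $G$. Suppose that the point of $x$ satisfies $\phi$, and that every $\phi$-state has a successor satisfying $\phi$ for each agent with non-empty relation in $G$. Then the projection $(t,e)\mapsto e$ is a bisimulation between the result and $G$. This is the construction of \cite[Section~3.1]{dk}.

\paragraph{Cutting arrows.} To delete the $a$-arrows from $\phi$-states to $\psi$-states, take one event for each combination of truth values of $\phi$ and $\psi$. Include all arrows except the $a$-arrows from the events with $\phi$ to those with $\psi$. The point is whichever event is executable. This is a simple arrow update \cite{aul}.

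\section{Results for fixed repertoires}\label{results}

Our constructions are programs that use auxiliary atoms as working memory. We first explain how to dispense with those atoms.

\subsection{Removing auxiliary atoms}

The values of $k$ atoms at a state can be written along a path below that state, using a single atom. An update cannot create paths longer than those already present. So this method works only at states of sufficient height.

\begin{definition}[Coding]
Let $X=P_0\cup Q$ and $Y=P_0\cup\{z\}$, where $Q=\{r_1,\dots,r_k\}$ is disjoint from $P_0$ and $z\notin P_0$. We allow $z\in Q$. A model over $X$ is \emph{tame} if all atoms in $Q$ are false at all states of height at most $k$.

The update model $\Enc$ from $X$ to $Y$ has events $e_v,g_{v,0},\dots,g_{v,k}$ for each $v\subseteq Q$, with arrows
\[ e_v\to e_{v'}\quad(v'\subseteq Q),\qquad e_v\to g_{v,0}\to g_{v,1}\to\dots\to g_{v,k}\to g_{v,k}. \]
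The precondition of $e_v$ says that the valuation on $Q$ is $v$. The other preconditions are $\top$. The atom $z$ becomes false in $e_v$ and true in $g_{v,0}$. For $j\geq1$, it becomes true in $g_{v,j}$ iff $r_j\in v$. The \emph{code} of $x$ is $x\cdot(\Enc,e_v)$, for the unique executable $e_v$.

The update $\Dec$ from $Y$ to $X$ has one reflexive event, with precondition $\neg z$ and postconditions $r_j:=\D(z\wedge\D^jz)$.
\end{definition}

A live state is tame once unreachable states are discarded. Its code is live, because every event of $\Enc$ has a successor with precondition $\top$.

\begin{proposition}\label{pack}
Let $\Rep$ be a finite set of updates from $Y$ to $X$, over $X$, and from $X$ to $Y$. There is a repertoire $\Rep'$ over $Y$ with the following property. Suppose that a word over $\Rep$ passes through $x_0,\dots,x_\ell$, where $x_0$ and $x_\ell$ are over $Y$ and the other $x_i$ are tame states over $X$. Then a word over $\Rep'$ of the same length transforms $x_0$ into $x_\ell$, passing through the codes of the other $x_i$, up to bisimilarity. It depends only on the given word and on the valuations at the points of $x_1,\dots,x_{\ell-1}$.
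\end{proposition}

\begin{proof}
Let $x$ be tame. In its code, $(t,e_v)$ satisfies $\D(z\wedge\D^jz)$ iff $r_j\in v$ and $t$ has height at least $j+1$. By tameness the first condition implies the second. Further, $\Dec$ deletes all states $(t,g_{v,0})$, so only states $(t,e_v)$ remain reachable. There is one of these for each $t$, and they are related as in $x$. Hence $\Dec$ transforms the code of $x$ into $x$.

Replace each $\uu\in\Rep$ by the compositions $\uu;(\Enc,e_v)$, or $\Dec;\uu;(\Enc,e_v)$, or $\Dec;\uu$, according to its type, with $v$ ranging over the subsets of $Q$. These form $\Rep'$.
\end{proof}

\subsection{Arbitrary change from a fixed repertoire}

We now consider all finite models. The plan is to make one copy of the initial model for each target state, to label these copies with names, and to remove whatever does not fit the target. A fixed vocabulary does not contain enough names, so a name will be the shape of a successor. States close to dead ends have no room for such a successor. We recognize those by their own shape. Both kinds of shape are described by patterns, which are formulas in cover normal form \cite{jw}.

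\begin{definition}[Patterns]
Inductively, a \emph{pattern} is a triple $\sigma=(v,\pi,(\sigma_B)_{B\in\pi})$. Here $v\subseteq P$, $\pi$ is either $\{A\}$ or the partition of $A$ into singletons, and each $\sigma_B$ is a finite set of patterns, called \emph{members} of $\sigma$. The \emph{rank} of $\sigma$ is the least natural number exceeding the ranks of all its members. Its \emph{size} is $|\sigma|=1+\sum_B\sum_{\rho\in\sigma_B}|\rho|$.

A \emph{$B$-successor} is an $a$-successor for some $a\in B$. A state \emph{matches} $\sigma$ if its valuation on $P$ is $v$ and, for each $B\in\pi$, every $B$-successor matches an element of $\sigma_B$ and every element of $\sigma_B$ is matched by a $B$-successor. A state \emph{supports} $\sigma$ if, for each $B\in\pi$, every element of $\sigma_B$ is supported by a $B$-successor. A pattern is \emph{pure} if $v=\emptyset$, $\pi=\{A\}$, and its members are pure.
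\end{definition}

The following facts are immediate by induction on rank. Matching is invariant under $P$-bisimilarity. A state matching $\sigma$ has height $\rank\sigma$, and a state supporting $\sigma$ has at least that height. A state matches at most one pure pattern. It supports every pure pattern whose rank is at most its height.

In this subsection, $Q$ consists of $k=|A|+8$ new atoms, called \emph{registers}. They are $w,r,r',o,\old,\main$ and the \emph{output registers} $y$, $y'$ and $y_a$ for $a\in A$. There are finitely many $P$-bisimilarity classes of states of height at most $k$, and each is defined by a basic formula over $P$. Fix a finite set $\Lambda$ of basic formulas defining all unions of these classes.

Fixed assignments can recognize any pattern. The idea is that states of different heights can use the same register for different levels of a recursion.

\begin{proposition}\label{select}
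There is a finite set of public assignments over $P\cup Q$ with the following property. Let $H>k$, let $\Sigma$ be a finite set of patterns of rank at most $H$, and take an output register, say $y$. Then there are a formula $\lambda\in\Lambda$ and a word of length
\[ O\Big(H^2\,2^H\big(1+\sum_{\sigma\in\Sigma}|\sigma|\big)\Big) \]
after which, in any tame model, $y\vee\lambda$ holds exactly at the states matching an element of $\Sigma$. Each step preserves tameness, and only $w,r,r',o$ and $y$ are changed.
\end{proposition}

\begin{proof}
Let $h>k$. Execute $w:=\D^{k+1}\top$, and then $h-k-1$ times $w:=\D w$. Now $w$ defines the states of height at least $h$, and $\eta=w\wedge\neg\D w$ defines those of height $h$. By `at height $h$, $r:=\phi$' we mean this word followed by $r:=(\eta\wedge\phi)\vee(\neg\eta\wedge r)$, and likewise for other registers.

For a set $\Gamma$ of patterns of rank $h>k$, possibly empty, we define a word $\Eval(\Gamma,h)$ by recursion on $h$. After it, a state of height $h$ satisfies $r$ iff it matches an element of $\Gamma$. It changes only $w,o,r,r'$, and it leaves $r$ and $r'$ unchanged above height $h$.

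Suppose this has been done below $h$. Let $j<h$ and let $\Delta$ be a set of patterns of rank $j$. We can then \emph{expose} the states of height $j$ that match an element of $\Delta$, that is, make them the extension of a formula $\theta\in\Lambda\cup\{o\}$. For $j\leq k$ a formula in $\Lambda$ already defines them. For $j>k$, run $\Eval(\Delta,j)$, make $\eta$ define height $j$, and execute $o:=\eta\wedge r$. With $\neg r$ in place of $r$ we can likewise expose the states of height $j$ that match no element of $\Delta$.

The word $\Eval(\Gamma,h)$ begins with: at height $h$, $r:=\bot$. For each $\sigma=(v,\pi,(\sigma_B))$ in $\Gamma$ it continues as follows.
\begin{enumerate}
\item At height $h$, assign to $r'$ the formula saying that the valuation on $P$ is $v$.
\item For each $B\in\pi$ and $\rho\in\sigma_B$, expose by $\theta$ the states matching $\rho$. Then, at height $h$, $r':=r'\wedge\D_B\theta$.
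\item For each $B\in\pi$ and $j<h$, expose by $\theta$ the states of height $j$ that match no element of $\sigma_B$ of rank $j$. Then, at height $h$, $r':=r'\wedge\neg\D_B\theta$.
\item At height $h$, $r:=r\vee r'$.
\end{enumerate}
The recursive calls do not disturb $r$ and $r'$ at height $h$. All successors of a state of height $h$ are lower, so steps 1--3 test exactly whether it matches $\sigma$. This proves correctness. The length $L(\sigma)$ of steps 1--4 satisfies
\[ L(\sigma)\leq O(H^2)+\sum_B\sum_{\rho\in\sigma_B}\big(2L(\rho)+O(H)\big), \]
and so $L(\sigma)=O(H^22^{\rank\sigma}|\sigma|)$.

The required word begins with $y:=\bot$. For each $h$ with $k<h\leq H$, it evaluates the patterns of rank $h$ in $\Sigma$ and then executes, at height $h$, $y:=r$. Let $\lambda$ define the matching states of height at most $k$. The assignments used come from a fixed finite set, and none makes a register true at height at most $k$.
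\end{proof}

We call this \emph{selecting} $\Sigma$. We also need a way to add states.

\begin{definition}[Copying]
Let $v\subseteq P$, and let $\chi$ and $\theta_a$ ($a\in A$) be formulas. The \emph{copying} update model has events $\keep$, $\keep_a$ ($a\in A$) and $\fresh$, with preconditions $\top$, $\theta_a$ and $\chi$. The events $\keep$ and $\keep_a$ change no atom, and have arrows to $\keep$ and $\fresh$. The event $\fresh$ has an $a$-arrow to $\keep_a$ for each $a$. It sets the valuation on $P$ to $v$ and makes all registers false. In \emph{linked copying}, $\fresh$ also has an arrow to itself, and it makes $\main$ true instead of false.
\end{definition}

We identify $(t,\keep_a)$ and $(t,\keep)$ with $t$, since the two have the same valuation and successors. So copying adds a copy of each $\chi$-state $t$. Every existing state with an $a$-arrow to $t$ gains one to the copy. The $a$-successors of the copy are those $a$-successors of $t$ that satisfied $\theta_a$. In linked copying the new copies are, in addition, related to each other as their originals are. The point of the update is $\keep$ unless we say otherwise.

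\begin{theorem}\label{general}
Let $q$ be a spare atom. There are a repertoire $\Rep$ over $P\cup\{q\}$ and a constant $C$ such that the following are equivalent for all finite epistemic states $x=(M,s)$ and $x'=(M',s')$ over $P$, of sizes $m$ and $n$.
\begin{enumerate}
\item Some update, with formulas from the full language, transforms $x$ into $x'$.
\item $s$ simulates $s'$.
\item Some word over $\Rep$ of length at most $Cmn^C$ transforms $x$ into $x'$. Here $q$ is false everywhere at both the start and the end.
\end{enumerate}
\end{theorem}

\begin{proof}
Composition gives $3\Rightarrow1$. For $1\Rightarrow2$, relate $i\in S'$ to $t\in S$ if $i$ is bisimilar to some $(t,e)$. This is a simulation.

Assume 2. We give a word that introduces the registers, all false, passes through tame models over $P\cup Q$, and finally forgets the registers. Its updates come from a finite set that does not depend on $x$ and $x'$. Proposition~\ref{pack}, with $P_0=P$ and $z=q$, then gives 3.

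\medskip\noindent\textbf{Names.}
Let $N_h$ be the number of pure patterns of rank less than $h$. Then $N_0=0$ and $N_{h+1}=2^{N_h}$. Let $H$ be the least $h>k$ with $N_{h+1}-N_h\geq2n$. The states of $M'$ match at most $n$ pure patterns altogether. So we can choose distinct pure patterns $\nu_i$ ($i\in S'$) of rank $H$ that no state of $M'$ matches. These are the \emph{names}.

Call a state of any model \emph{low} if its height is at most $H$, and \emph{high} otherwise. For low $i\in S'$, let $\sigma_i$ be the pattern with the valuation of $i$, the partition into singletons, and the set $\{\sigma_j\mid i\to_aj\}$ for agent $a$. A state matches $\sigma_i$ iff it is $P$-bisimilar to $i$. In particular, no state matches both a name and some $\sigma_i$. A state that simulates $i$ supports $\sigma_i$. Let $\Pi$ consist of the $\sigma_i$, the names, and the pure patterns of rank less than $H$. It is closed under taking members.

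\medskip\noindent\textbf{The low states.}
Treat the patterns $\sigma=(v,\pi,(\sigma_B))$ in $\Pi$ in order of non-decreasing rank. Let $h=\rank\sigma$. For each $B\in\pi$ and $a\in B$, select $\sigma_B$ using $y_a$, and let $\theta_a$ be the resulting formula. Then let $\chi$ define the states of height at least $h$: use $\D^h\top$ if $h\leq k$, and otherwise set and use $w$. Copy with these $v$, $\chi$ and $\theta_a$.

A state of height at most $h$ has no successor that is copied. The submodel it generates is therefore unchanged, apart from registers, by this and all later steps of this stage. The new copies have height at most $h$, and the heights of existing states do not change. Hence the model stays tame.

We claim that, if $t$ supports $\sigma$ in $M$, then the copy $t^\sigma$ made in the step for $\sigma$ matches $\sigma$ from then on. The copy exists because $t$ has height at least $h$. It has the right valuation, and each of its $B$-successors matches an element of $\sigma_B$. Conversely, let $\rho\in\sigma_B$. In $M$ there is an arrow $t\to_au$ with $a\in B$ and $u$ supporting $\rho$. The earlier step for $\rho$ added the arrow $t\to_au^\rho$, and by induction $u^\rho$ matches $\rho$. So $t^\sigma\to_au^\rho$. This proves the claim.

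If $s'$ is low, take $\fresh$ as the point in the step for $\sigma_{s'}$, forget the registers, and stop. From now on $s'$ is high, and hence so is $s$.

\medskip\noindent\textbf{The high states.}
Using $w$, make $\old$ true exactly at the high states. These are the high states of $M$. For each high $i\in S'$ in turn, do the following. For each $a$, select
\[ \{\nu_i\}\cup\{\sigma_j\mid j\text{ is low and }i\to_aj\} \]
using $y_a$, and let $\theta_a$ be the disjunction of $\old$, $\main$ and the resulting formula. Apply linked copying with $\chi=\old$ and the valuation of $i$. Write $t_i$ for the copy of $t$. When $i=s'$, take $\fresh$ as the point, so that the actual state becomes $s_{s'}$.

The submodel of low states is not affected. For high $t,u\in S$, induction over these steps shows that each of $t\to_au_j$, $t_i\to_au$ and $t_i\to_au_j$ holds, once the copies exist, iff $t\to_au$ in $M$. In $M$ the state $t$ has a successor of height at least $H$, and that successor supports $\nu_i$. By the claim, $t_i$ has a successor matching $\nu_i$. It keeps this successor until the very last update. Thus $t_i$ is high and stays high, it matches no pattern in $\Pi$, and the model stays tame. No successor of $t_i$ matches another name.

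For high $i$, let $T_i$ be the set of the copies $t_i$ that are currently present. After selecting $\{\nu_i\}$ it is defined by $\main\wedge\D(y\vee\lambda)$. For low $i$, let $T_i$ be the set of states matching $\sigma_i$, which we can select directly. Using $y$ and $y'$, we can define any two of these sets at the same time.

\medskip\noindent\textbf{Pruning.}
Announce $\neg\old$. For all high $i,j$ and all $a$ such that $i\to_aj$ fails in $M'$, cut the $a$-arrows from $T_i$ to $T_j$. Then perform $mn$ rounds of the following: for each arrow $i\to_aj$ of $M'$ with $i$ high, remove by an announcement the states in $T_i$ that have no $a$-successor in $T_j$. There are at most $mn$ states $t_i$, and a round that removes nothing leaves nothing for later rounds. So in the end every $t_i$ has an $a$-successor in $T_j$ whenever $i\to_aj$.

If $t$ simulates a high state $i$, then $t$ is high, and $t_i$ is never removed. To see this, argue by induction over the announcements. Given $i\to_aj$, choose $t\to_au$ in $M$ with $u$ simulating $j$. If $j$ is high, then $u_j$ is still present and $t_i\to_au_j$ was not cut. If $j$ is low, then $t_i\to_au^{\sigma_j}\in T_j$. In particular $s_{s'}$ survives, so all these announcements are executable.

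Finally, select $\{\sigma_j\mid j\text{ is low}\}$. In one last update, announce $\main\vee y\vee\lambda$ and forget the registers. This removes all states that match names. We check that relating each $i$ to the elements of $T_i$ gives a bisimulation. For low $i$ the three conditions hold by the definition of matching, since no descendant of a state in $T_i$ has been removed. For a state $t_i$ they hold as follows.

\textbf{atoms}: $t_i$ was given the valuation of $i$.

\textbf{forth}: A remaining $a$-successor of $t_i$ is either some $u_j$, and then $i\to_aj$ because the arrow was not cut, or it matches $\sigma_j$ for some low $j$ with $i\to_aj$.

\textbf{back}: This is what the pruning rounds ensured.

\medskip\noindent\textbf{Length.}
There are $O(|\Pi|+mn^3)$ selections, and $O(H)$ other steps for each. If $H>k+1$, then $N_H/2\leq N_H-N_{H-1}<2n$. So in all cases $N_H=O(n)$, and hence $|\Pi|=O(n)$ and $H^22^H=O(n)$. It remains to bound the sizes of the patterns in $\Pi$.

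Let $K_h$ be the number of all patterns of rank less than $h$. Then $K_0=0$ and $K_{h+1}\leq2^{|P|+1+|A|K_h}$. Choose $d\geq|A|$ with $2^d\geq d\,2^{|P|+2}$, and $c$ with $N_c\geq d$. We get $d(K_{h+1}+1)\leq2^{d(K_h+1)}$, and by induction $d(K_h+1)\leq N_{h+c}$. A pattern in $\Pi$ of rank at most $h$ has at most $|A|\min(|\Pi|,K_h)$ members, counted once for each block. Therefore every $\sigma\in\Pi$ satisfies
\[ |\sigma|\leq\prod_{h=1}^H\min\big(1+|A||\Pi|,\,N_{h+c}\big)\leq(1+|A||\Pi|)^c\prod_{h=1}^HN_h\leq(1+|A||\Pi|)^cN_H^2. \]
This is $O(n^{c+2})$. By Proposition~\ref{select}, each selection has length polynomial in $n$.
\end{proof}

An update of a finite state is finite. So the theorem also applies to goals given by formulas.

\begin{corollary}
Let $x$ be a finite state over $P$, and let $\phi$ be a formula of the full language over $P$. If some update makes $\phi$ true when executed in $x$, then so does some word over $\Rep$.
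\end{corollary}

\subsection{Two updates only}

We return to the hypothesis of \cite{dk}. The pair $(M,s)$, $(M',s')$ satisfies the \emph{seriality condition} if $s$ lies in a submodel of $M$ that is serial for all agents whose relation in $M'$ is non-empty. Under this condition we can do without the spare atom, lower the number of steps, and reduce the repertoire to two updates. We start with the first two improvements. Since there is now room for arbitrarily long paths, positions on a path can serve as names. Fix $p\in P$.

\begin{proposition}\label{build}
There is a repertoire over $P$ such that the following hold for every finite $x'$ over $P$, of size $n$.
\begin{enumerate}
\item One word of length $O(n^2)$, computable from $x'$, transforms every serial state into $x'$.
\item Suppose that $x$ is live and, valuations aside, bisimilar to a state of size at most $m$ that satisfies the seriality condition with $x'$. Then a word of length $O(m+n^2)$ transforms $x$ into $x'$.
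\end{enumerate}
In both cases all states before the last are live.
\end{proposition}

\begin{proof}
We use auxiliary atoms $\main,\base,\last,y,y',g$, and keep all states before the last live. Proposition~\ref{pack} then applies with $P_0=P\setminus\{p\}$ and $z=p$, where $Q$ consists of $p$ and the auxiliary atoms.

In case 1 let $B=A$. In case 2 let $B$ be the set of agents whose relation in $x'$ is non-empty. If $B=\emptyset$, one of the $2^{|P|}$ one-event updates with no arrows, precondition $\top$ and constant postconditions suffices. Otherwise let $G_n$ have states $c_0,\dots,c_n,t_1,\dots,t_n$ and point $t_1$. Its arrows, for the agents in $B$, are
\[ c_0\to c_0,\qquad c_i\to c_{i-1},\qquad t_i\to c_i,\qquad t_i\to t_j\qquad(1\leq i,j\leq n). \]
Let $\base$ hold at $c_0$, $\main$ at all $t_i$, and $\last$ at $t_n$. No other atom is true anywhere.

In case 1, install $G_1$ with precondition $\top$. In case 2, execute $g:=\top$, and then $m$ times $g:=g\wedge\bigwedge_{b\in B}\D_bg$. This computation ignores the original valuation and respects bisimulation, so it has stabilized. Now $g$ defines the largest submodel that is serial for $B$, and this contains the point. Install $G_1$ with precondition $g$.

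One fixed update turns $G_n$ into $G_{n+1}$. Its events are as follows.
\[
\begin{array}{llll}
\text{event}&\text{precondition}&\text{postconditions}&\text{successors}\\\hline
e&\neg\main&&e\\
f&\main&\last:=\bot&e,f,f'\\
e'&\last&\main:=\bot,\ \last:=\bot&e\\
f'&\last&&e',f,f'
\end{array}
\]
The point is $f$. The pairs $(c_i,e)$ and $(t_i,f)$ are the previous states, $(t_n,e')$ is $c_{n+1}$, and $(t_n,f')$ is $t_{n+1}$. So we reach $G_n$ in $n-1$ more steps.

Number the states of $x'$ from $1$ to $n$, beginning with the point. The assignment $y:=\base$ puts a token at $c_0$, and $y:=\neg\main\wedge\neg\base\wedge\D y$ moves it from $c_i$ to $c_{i+1}$. When it is at $c_i$, with $i\geq1$, the formula $\main\wedge\D y$ defines $t_i$. The same holds for $y'$. Move $y$ through $c_1,\dots,c_n$. At $c_i$, give $t_i$ the valuation of $i$ on $P$ by a public assignment. Then move $y'$ through $c_1,\dots,c_n$, cutting $t_i\to_at_j$ whenever $i\to_aj$ fails in $x'$. This takes $O(n^2)$ steps. The arrows to the $c_i$ remain, so the model stays live. Finally announce $\main$, forgetting the auxiliary atoms in the same update. What remains is $x'$.
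\end{proof}

To get down to two updates we adapt an argument of Banach \cite{banach}. One update wraps the current state in a layer tagged $0$. The other either changes the outermost tag into $1$, or reads a sequence of tags as the number of an instruction, unwraps, and carries out that instruction. An update has only one point, so the tags must be legible at the successors of the actual state as well as at that state itself.

\begin{definition}[Wrapping]
Identify $0$ with $\bot$ and $1$ with $\top$. For $\tau\in\{0,1\}$, the update $\W_\tau$ has point $e$ and the following events, where $b\in\{0,1\}$.
\[
\begin{array}{llll}
\text{event}&\text{precondition}&\text{postcondition}&\text{successors}\\\hline
e&\top&&f_0,f_1,g_0\\
f_b&p\leftrightarrow b&p:=\bot&f_0,f_1,g_b\\
g_b&\top&p:=\top&g'_b\\
g'_b&\top&p:=b&g''\\
g''&\top&p:=\tau&g''
\end{array}
\]
The update model $\Un$ has events $d$ and $d'$, with arrows $d\to d'\to d'$. The event $d$ has precondition $\top$ and changes nothing. The event $d'$ has precondition $\neg p$ and postcondition $p:=\D(p\wedge\D p)$. Put $\mathit{tag}_1=\D(p\wedge\D\D p)$ and $\mathit{tag}_0=\neg\mathit{tag}_1$.
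\end{definition}

Let $x$ be live. Then $x\cdot\W_\tau$ is live, and a reachable state $(t,f_b)$ satisfies $\D(p\wedge\D p)$ iff $b=1$. Among the successors of the point or of such a state, $d'$ is executable exactly at those of the form $(u,f_{b'})$. This gives the following.
\begin{quote}
$(*)$ In $x\cdot\W_\tau$, the formula $\mathit{tag}_\tau$ holds at the point and at each of its successors where $d'$ is executable. Up to bisimilarity, executing $d$ at the point returns $x$, and executing $d'$ at such a successor returns a successor of the point of $x$.
\end{quote}

\begin{proposition}\label{banach}
For all updates $\uu_1,\dots,\uu_J$ over $P$ there is an update $\beta$ over $P$ such that, for all live $x$ and $1\leq j\leq J$,
\[ x\cdot\W_0\beta\simeq x\cdot\W_1\qquad\text{and}\qquad x\cdot\W_1\W_0^j\W_1\beta\simeq x\cdot\uu_j, \]
the latter whenever $\uu_j$ is executable in $x$.
\end{proposition}

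\begin{proof}
Let $\Theta=\{0\}\cup\{10^j1\mid1\leq j\leq J\}$. No word in $\Theta$ is a prefix of another. Put
\[ \vv_0=(\Un,d);\W_1,\qquad\vv_{10^j1}=(\Un,d)^{j+2};\uu_j, \]
and let $e_\omega$ be the point of $\vv_\omega$. For binary words define $\chi_\varepsilon=\top$ and $\chi_{\tau\omega}=\mathit{tag}_\tau\wedge\langle\Un,d\rangle\chi_\omega$. Define $\chi'_\omega$ in the same way with $d'$.

To form $\beta$, take the disjoint union of the models of the $\vv_\omega$, for $\omega\in\Theta$, and add a new point. Its precondition is $\bigvee_\omega(\chi_\omega\wedge\pre(e_\omega))$. Its postcondition for $p'\in P$ is $\bigvee_\omega(\chi_\omega\wedge\post(e_\omega)(p'))$. For each arrow $e_\omega\to_af$, give the new point an $a$-arrow to a duplicate of $f$. The duplicate has the postconditions and outgoing arrows of $f$, and precondition $\pre(f)\wedge\chi'_\omega$.

Let $\omega=\tau_1\cdots\tau_\ell\in\Theta$ and $\tilde x=x\cdot\W_{\tau_\ell}\cdots\W_{\tau_1}$. By $(*)$, the point of $\tilde x$ satisfies $\chi_\omega$. Any other $\omega'\in\Theta$ differs from $\omega$ in some position. Applying $(*)$ up to that position shows that $\chi_{\omega'}$ fails at the point and that $\chi'_{\omega'}$ fails at all its successors. Also by $(*)$, $\chi'_\omega$ holds at every successor where $d'$ can be executed $\ell$ times. This includes every successor that satisfies $\pre(f)$ for some $e_\omega\to_af$, because the first $\ell$ components of such an $f$ are $d'$. Hence $\beta$ acts on $\tilde x$ as $\vv_\omega$ does, and both equations follow from $(*)$.
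\end{proof}

\begin{theorem}\label{two}
There are two updates $\alpha$ and $\beta$ over $P$ such that the following hold for every finite $x'$ over $P$, of size $n$.
\begin{enumerate}
\item If $x$ is finite, of size $m$, and $x,x'$ satisfy the seriality condition, then a word over $\{\alpha,\beta\}$ of length $O(m+n^2)$ transforms $x$ into $x'$.
\item One word over $\{\alpha,\beta\}$ of length $O(n^2)$, computable from $x'$, transforms every serial state, finite or infinite, into $x'$. All states before the last are live.
\end{enumerate}
\end{theorem}

\begin{proof}
Obtain $\beta$ by applying Proposition~\ref{banach} to the repertoire of Proposition~\ref{build}. Let $\alpha$ be $\W_0$ with two changes. All events other than $e$ get the additional precondition $\D\top$. The event $e$ still changes nothing where $\D\top$ holds, but at a dead end it advances the valuation along a fixed cycle through all subsets of $P$.

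On live states $\alpha$ acts as $\W_0$. There the word $(\alpha\beta)\alpha^j(\alpha\beta)\beta$ has the effect of $\uu_j$, and all states before its last letter has been executed are live. Its length is bounded by a constant. This gives 2.

For 1, let $x=(M,s)$. Each event of $\alpha$ has, for all agents, a successor with precondition $\D\top$. So if $s$ is not a dead end, the projection $(t,f)\mapsto t$ shows that, valuations aside, $x\cdot\alpha$ is bisimilar to $x$ with its dead ends deleted. That deletion lowers the remaining finite heights by one. All finite heights in $M$ are less than $m$.

If $s$ has finite height, the seriality condition forces all relations of $x'$ to be empty. The point of $x\cdot\alpha^m$ is a dead end, and at most $2^{|P|}$ further executions of $\alpha$ give it the right valuation. If $s$ has infinite height, then $x\cdot\alpha^m$ is, valuations aside, bisimilar to the restriction of $x$ to its states of infinite height. This restriction is live. It satisfies the seriality condition with $x'$, because a submodel that is serial for at least one agent contains only states of infinite height. Now use the second part of Proposition~\ref{build}.
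\end{proof}

Neither the number of updates nor the quadratic term can be lowered.

\begin{proposition}\label{sharp}
\begin{enumerate}
\item There is no update over $P$ whose powers transform every finite serial state into every other.
\item For every repertoire and every initial state, some serial state over $P$ of size at most $n$ is either unreachable or requires $\Omega(n^2)$ steps. This holds even if auxiliary atoms are allowed and ignored in the outcome.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a path $c_h\to\dots\to c_0\to c_0$ with $p$ true only at $c_0$. Add $h$ states whose sets of successors are distinct non-empty subsets of $\{c_1,\dots,c_h\}$, and a point whose successors are these $h$ states. The $c_i$ are pairwise non-bisimilar. So we obtain $\binom{2^h-1}{h}=2^{\Omega(h^2)}$ pairwise non-bisimilar serial states of size $2h+2$. A repertoire of $J$ updates has at most $(J+1)^\ell$ words of length at most $\ell$. This proves 2.

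For 1, take non-bisimilar finite serial states $x$ and $x'$. If powers of one update lead from $x$ to $x'$ and back, then the orbit of $x$ is periodic up to bisimilarity. It cannot then contain all the states just described.
\end{proof}

\subsection{One update only}

The last argument breaks down if a spare atom can record how far the process has advanced. In fact that atom can hold the tape of a Turing machine, which decides when to execute $\alpha$ and when $\beta$. The value of the atom $d$ steps away from the point will be the $d$th bit of the tape.

\begin{definition}[State with a tape]
Let $x=(M,s)$ be a live state over $P$, and let $b=b_1b_2\cdots$ be an infinite sequence of bits. The state $x*b$ over $P\cup\{q\}$ has domain $S\times\{0,1,2,\dots\}$ and point $(s,0)$. Its arrows are $(t,d)\to_a(u,d+1)$ for $t\to_au$. At $(t,d)$ the valuation on $P$ is that of $t$, and $q$ is true iff $d\geq1$ and $b_d=1$.
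\end{definition}

A formula over $P$ has the same value at $(t,d)$ as at $t$. By liveness, a reachable state $(t,d)$ satisfies $\D^jq$ iff $d+j\geq1$ and $b_{d+j}=1$.

\begin{theorem}\label{one}
Let $q$ be a spare atom. There is an update $\gamma$ over $P\cup\{q\}$ with the following property. For every finite serial $x'$ over $P$ there is an $\ell$ such that, for every serial $x$ over $P$, finite or infinite, $x\cdot\gamma^\ell$ is $P$-bisimilar to $x'$.
\end{theorem}

\begin{proof}
Enumerate the finite serial states effectively, and concatenate their words from the second part of Theorem~\ref{two}. The result is a computable infinite sequence over $\{\alpha,\beta\}$. From any serial $x$ it is executable and passes through live states only. It reaches each $x'$ at a position that does not depend on $x$.

Take a Turing machine with a one-way infinite tape that runs forever and emits this sequence. It emits a letter by entering a special control state on the first cell for one step. Write the control state into the scanned cell. Then the first cell determines an \emph{instruction}: $\alpha$, $\beta$, or $\sskip$ if nothing is emitted. The next content of any cell is determined by that cell and its neighbours. Add the rule that a blank first cell becomes a marked cell scanned in the initial control state, and let the mark never be erased. The computation then starts from the entirely blank sequence.

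Code cell contents by blocks of $L$ bits, with $0^L$ for the blank. We obtain bit sequences $b^0=00\cdots,b^1,b^2,\dots$ and instructions $\iota_0,\iota_1,\dots$. The \emph{window} of a sequence at $d\geq1$ consists of the residue of $d$ modulo $L$ and the symbols at positions $d-2L,\dots,d+2L$, with $\#$ at non-positive positions. There is a function $F$ on windows that gives bit $d$ of $b^{i+1}$ from the window of $b^i$ at $d$. The window of $b^i$ at $1$ determines $\iota_i$. On windows that do not occur, choose these values arbitrarily.

Apart from its point, $\gamma$ has the events $(\iota,f,\kappa)$, where $\iota$ is an instruction, $f$ is an event of $\iota$, and $\kappa$ is a window.
\begin{itemize}
\item The precondition is $\pre(f)$, together with the statement that the values of $\D^jq$, for $0\leq j\leq2L$, are the last $2L+1$ symbols of $\kappa$.
\item The postconditions are those of $f$, together with $q:=F(\kappa)$.
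\item There is an $a$-arrow to $(\iota,f',\kappa')$ if $f\to_af'$ and $\kappa'$ arises from $\kappa$ by increasing the residue by one, deleting the first symbol and appending a bit.
\end{itemize}
The point of $\gamma$ has precondition $\top$ and makes $q$ false. Its postconditions on $P$ are defined by cases: they are those of the point of the instruction given by the values of $\D q,\dots,\D^Lq$. It has an $a$-arrow to $(\iota,f,\kappa)$ if $\kappa$ is a window at position $1$, $\iota$ is the instruction of $\kappa$, and $f$ is an $a$-successor of the point of $\iota$.

Execute $\gamma$ in $\tilde x*b^i$, where $\tilde x$ is live and $\iota_i$ is executable in $\tilde x$. By induction on $d\geq1$, an event reached together with $(t,d)$ carries the instruction $\iota_i$ and the true window of $b^i$ at $d$. For that window the condition on $q$ holds. So dropping $\iota$ and $\kappa$ gives an isomorphism of reachable parts, and
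\[ (\tilde x*b^i)\cdot\gamma\simeq(\tilde x\cdot\iota_i)*b^{i+1}. \]
Since $x\simeq x*b^0$, it follows that $x\cdot\gamma^\ell$ is $P$-bisimilar to $x\cdot\iota_0\cdots\iota_{\ell-1}$ for all $\ell$.
\end{proof}

\begin{corollary}
Let $\phi$ be a formula of the full language over $P$ that is true in some finite serial state. There is an $\ell$ such that $\langle\gamma\rangle^\ell\phi$ holds in all serial states in which $q$ is false everywhere.
\end{corollary}

By Proposition~\ref{sharp}, the spare atom cannot be omitted from Theorem~\ref{one}.

\subsection{Equivalence relations only}

The updates above do not preserve $S5$, even if the initial and final states are $S5$. For change of knowledge we give a separate construction. As in an interpreted system \cite{fhmv}, a target state is described by its valuation and by one local state for each agent. We generate all such combinations and keep the ones we need. With one agent there are only finitely many $S5$ states up to bisimilarity, so we assume $|A|\geq2$.

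\begin{definition}[Cube]
For each agent $a$ choose an agent $\bar a\neq a$. Let $a_j$ be $\bar a$ for even $j$, and $a$ for odd $j$. The $S5$ model $C_\ell$ has a \emph{main state} $(v,(\omega_a)_{a\in A})$ for all $v\subseteq P$ and $\omega_a\in\{0,1\}^\ell$. It also has states $c^a_{\omega,0},\dots,c^a_{\omega,\ell}$ for each agent $a$ and each $\omega\in\{0,1\}^\ell$.

The main states with $\omega_a=\omega$ form an $a$-class together with $c^a_{\omega,0}$. For $j<\ell$, the pair $\{c^a_{\omega,j},c^a_{\omega,j+1}\}$ is an $a_j$-class. All other classes are singletons. A main state has valuation $v\cup\{\main\}$. At $c^a_{\omega,j}$ the atom $\own_a$ is true, $\last$ is true iff $j=\ell$, and $\bit$ is true iff $j\geq1$ and the $j$th bit of $\omega$ is $1$. All other atoms, including two further auxiliary atoms $y$ and $\mrk$, are false.
\end{definition}

\begin{theorem}\label{sfive}
Let $|A|\geq2$. There is a repertoire of $S5$ updates over $P$ such that, for every $S5$ state $x'$ over $P$ of finite size $n\geq2$, one word of length $O(n\log n)$ transforms every $S5$ state over $P$ into $x'$. No repertoire achieves length $o(n\log n)$.
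\end{theorem}

\begin{proof}
\textbf{With auxiliary atoms.} Install $C_0$ with precondition $\top$. As its point take the main state whose valuation on $P$ is that of the point of $x'$.

To pass from $C_\ell$ to $C_{\ell+1}$, use the following events, for $\mathbf b\in\{0,1\}^A$, $a\in A$ and $\tau\in\{0,1\}$:
\begin{itemize}
\item $e_{\mathbf b}$, with precondition $\main$;
\item $f_{a,\tau}$, with precondition $\own_a$ and postcondition $\last:=\bot$;
\item $f'_{a,\tau}$, with precondition $\own_a\wedge\last$ and postcondition $\bit:=\tau$.
\end{itemize}
Take the least equivalence relations such that agent $a$ links $e_{\mathbf b}$ to $f_{a,\mathbf b(a)}$, and agent $a_\ell$ links $f_{a,\tau}$ to $f'_{a,\tau}$. The point is $e_{\mathbf 0}$. This update depends only on the parity of $\ell$. The event $e_{\mathbf b}$ appends $\mathbf b(a)$ to each $\omega_a$, and $f_{a,\tau}$ turns $c^a_{\omega,j}$ into $c^a_{\omega\tau,j}$. Since $c^a_{\omega,\ell}$ is alone in its $a_\ell$-class, $f'_{a,\tau}$ adds $c^a_{\omega\tau,\ell+1}$ with just the required link. So the result is $C_{\ell+1}$.

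Continue until $\ell=\lceil\log_2n\rceil$. For each $a$, give the $a$-classes of $x'$ distinct codes in $\{0,1\}^\ell$, with $0^\ell$ for the class of the point. Map each state of $x'$ to the main state given by its valuation and the codes of its classes. Two states are $a$-related iff their images are. So this map is a $P$-bisimulation onto its image, and it links the points.

To mark a main state $(v,(\omega_a))$, first make $y$ true at those $c^a_{\omega,\ell}$ whose bit is the last bit of $\omega_a$, and nowhere else. Then, for $j=\ell-1,\dots,0$, execute
\[ y:=\neg y\wedge\bigvee_{a\in A}\big(\own_a\wedge\D_{a_j}y\wedge\xi_{a,j}\big). \]
Here $\xi_{a,0}=\top$, and for $j\geq1$ the formula $\xi_{a,j}$ is $\bit$ or $\neg\bit$ according to the $j$th bit of $\omega_a$. After the step for $j$, the atom $y$ holds exactly at those $c^a_{\omega,j}$ for which $\omega$ agrees with $\omega_a$ in all positions from $j$ on. In the end it holds exactly at the states $c^a_{\omega_a,0}$. The desired state is now the only state with valuation $v$ on $P$ that satisfies $\main\wedge\bigwedge_a\D_ay$. One more assignment adds it to the extension of $\mrk$. These $\ell+2$ assignments come from a fixed finite set. Mark the whole image in this way, announce $\mrk$, and forget the auxiliary atoms. The total length is $O(n\log n)$.

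\medskip\noindent\textbf{Removing the auxiliary atoms.}
Compositions of $S5$ updates are $S5$. As in the proof of Proposition~\ref{pack}, it is therefore enough to give $S5$ versions of $\Enc$ and $\Dec$ such that decoding undoes coding on all $S5$ states.

Let $Q$ consist of $p$ and the auxiliary atoms. Identify the valuations on $Q$ with the residues modulo $K=2^{|Q|}$, and fix distinct agents $a$ and $b$. For $1\leq i,j\leq K$, the coding update has an event $e_{i,j}$, whose precondition says that the valuation on $Q$ is $i+j$, and which makes $p$ false. It also has chains of events $g^a_{i,1},\dots,g^a_{i,i}$ and $g^b_{j,1},\dots,g^b_{j,j}$. These have precondition $\top$, and make $p$ true in odd positions and false in even positions.

The $e_{i,j}$ with a given $i$ form an $a$-class together with $g^a_{i,1}$. Those with a given $j$ form a $b$-class together with $g^b_{j,1}$. Consecutive pairs in a $g^a$-chain form classes for $b,a,b,\dots$, and those in a $g^b$-chain for $a,b,a,\dots$. For every other agent all $e_{i,j}$ form one class. The remaining classes are singletons.

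Consider the formula $\D_a(p\wedge\D_b(\neg p\wedge\D_a(p\wedge\cdots)))$ with $h$ diamonds. From $(t,e_{i,j})$, the alternation of agents and of truth values forces a witnessing path to run down the chain $g^a_{i,1},g^a_{i,2},\dots$. By reflexivity it can do so. Hence the formula holds there iff $h\leq i$. The same works for $j$, with the agents exchanged. So fixed formulas recover the valuation $i+j$. The decoding update has one reflexive event, with precondition $\neg p$ and with these formulas as postconditions. After it, only states $(t,e_{i,j})$ are reachable. The projection to $t$ preserves valuations and arrows. Conversely, if $t\to_au$, choose $j'$ such that $i+j'$ is the valuation of $u$ on $Q$; then $(t,e_{i,j})\to_a(u,e_{i,j'})$. Agent $b$ is symmetric, and for other agents any executable $e_{i',j'}$ will do. So the projection is a bisimulation.

\medskip\noindent\textbf{Lower bound.}
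Let $\mu$ be a permutation of $\{1,\dots,h\}$. Build a model with $a$-classes $E_1,\dots,E_h$ and $b$-classes $F_1,\dots,F_h$, and with the identity relation for other agents. It has a red state in $E_i\cap F_i$ and a blue state in $E_i\cap F_{\mu(i)}$ for $i\leq h$, and a green state in $E_{i+1}\cap F_i$ for $i<h$. The colours are auxiliary atoms. One more atom $\delta_1$ marks the first red state, which is the point. The other red states are defined by
\[ \delta_{i+1}=\mathit{red}\wedge\D_a(\mathit{green}\wedge\D_b\delta_i). \]
We have $\mu(i)=j$ iff some reachable state satisfies $\mathit{blue}\wedge\D_a\delta_i\wedge\D_b\delta_j$. So these $h!$ epistemic states are pairwise non-bisimilar. Code them as above. The codes are $S5$ states over $P$ of size $O(h)$, and they are pairwise non-bisimilar because they can be decoded. Counting words, as in Proposition~\ref{sharp}, gives the bound $\Omega(n\log n)$.
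\end{proof}

\section{Comparison to related approaches}\label{other}

\paragraph{Arbitrary change.}
The closest result is that of van Ditmarsch and Kooi \cite[Section~3.1]{dk}, where the update depends on both states. For a given finite vocabulary, Theorem~\ref{two} has the same hypothesis, and composing its word gives back their conclusion. We use their construction only to install the fixed models $G_1$ and $C_0$. They also split an update into steps that each assign one atom. Those steps still include the whole event structure of the given update, and the number of fresh atoms grows with it.

\paragraph{Refinement and synthesis.}
Van Ditmarsch and French \cite{df} showed that, among finite models, the results of purely epistemic updates are the refinements; see also \cite{rml}. The equivalence of items 1 and 2 in Theorem~\ref{general} is the counterpart of this for ontic change. The new content of that theorem is item 3. Hales \cite{hales} constructs from a basic goal formula a multi-pointed action model that achieves the goal wherever any action model does, and \cite{aus} does this for arrow updates. These updates are independent of the initial state but vary with the goal. Ours are independent of both, and only the word varies. Unlike those authors, we make essential use of ontic change.

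\paragraph{Languages for actions.}
French, Hales and Tay \cite{fht} represent action models, up to any given modal depth, by tests, choice, composition and learning operators. Ardeshir and Ramezanian \cite{ar} represent finite $K45$ action models by recursive learning programs. In these languages formulas are parameters, and operators build new actions from given ones. In a repertoire the formulas are fixed too, and the only operation is sequential execution.

\paragraph{Planning and iterated update.}
Turing machines have been simulated by updates in \cite{ba,kr1}. Plan existence is undecidable even without postconditions and with preconditions of modal depth one \cite{ach}. Storing data in attached states, as we do, is a familiar device in that literature, and replacing atoms by modal structure is older still \cite{halpern}. Sadzik \cite{sadzik} studied stabilization under the iteration of an update, and Klein and Rendsvig \cite{kr2} obtained non-periodic recurrence by simulating a counter. Theorem~\ref{one} shares with the latter the use of a machine. Here the machine directs other updates, and the orbit contains every finite serial state, up to the spare atom.

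\paragraph{Two generators.}
Sierpi\'nski proved that any countably many maps from an infinite set to itself are compositions of two such maps. Proposition~\ref{banach} follows Banach's proof of this \cite{banach}. That theorem does not apply directly, since our two maps must themselves be finite updates.

\section{Further research}

We do not know whether the spare atom in Theorem~\ref{general} is necessary. By Theorem~\ref{two}, any obstruction must involve pairs of states that violate the seriality condition. The best exponent in Theorem~\ref{general} is also open. Our bounds count updates, and we have not tried to keep the intermediate models small.

The updates $\beta$ and $\gamma$ are large. It would be useful to know how few events, and how little modal depth, a universal repertoire can have. One may also ask whether two $S5$ updates suffice in Theorem~\ref{sfive}, and what the corresponding bounds are for $KD45$.

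\end{document}
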